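\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Bandit Convex Optimization with\\ Horizon-Free Small-Loss Regret}
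\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
We give an algorithm for adversarial bandit convex optimization with bounded Lipschitz losses whose
regret against a point of cumulative loss $L$ is $O(d^{2}\sqrt L\log^{2}(2d+L)+d^{4}\log^{4}(2d))$,
whatever the horizon. In particular, if all the losses vanish at a common point, one function value
per round is enough to keep the total loss of an infinite run finite. Bounds of this kind were known
with subgradient feedback. With function values, the bounds we know of grow as $\sqrt T$. We adapt
two ideas of Cai et al., self-normalized updates and a trace power in place of $\log\det$, and
combine them with a new loss estimator that is quadratic in the comparator. A lower bound of
$\Omega(\sqrt{L\log L})$ shows that the dependence on $L$ is optimal up to the power of the
logarithm. The algorithm is explicit but does not run in polynomial time.
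\end{abstract}

\section{Introduction}\label{sec:intro}

A sound engineer tours with a band. Every night she sets the sliders of the mixing desk in a hall
she has never worked in, and every morning she receives one number, the volume of complaints. It
does not say which slider was wrong or which way to move it. She cannot try a second setting in the
same hall, because the tour has moved on. Suppose that some fixed setting would have drawn almost no
complaints anywhere. Can she do nearly as well? This is a question about bandit convex optimization.

The settings form a compact convex set $K\subseteq\R^d$, scaled to have diameter at most $1$. A
\emph{loss} is a convex, $G$-Lipschitz function $f:K\to[0,1]$, where $G\ge1$ is known.

\smallskip
\noindent\textit{Bandit convex optimization.} For $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item an adversary chooses a loss $f_t$ as a function of the history;
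\item the learner plays a random point $x_t\in K$;
\item the learner pays and observes the number $f_t(x_t)$.
\end{enumerate}
\smallskip

For a fixed comparator $x\in K$, write
\[
  L_T(x):=\E\sum_{t\le T}f_t(x),\qquad \Reg_T(x):=\E\sum_{t\le T}f_t(x_t)-L_T(x).
\]
A \emph{small-loss} bound replaces the usual $\sqrt T$ by $\sqrt{L_T(x)}$. It is
\emph{horizon-free} if $T$ does not appear in it at all, even under a logarithm. The distinction is
sharpest when $L_T(x)=0$. A horizon-free bound then says that the engineer collects a finite amount
of complaints on an endless tour. This is in tension with the feedback. She learns only by trying
settings away from her current best guess, those trials cost her, and she can never stop them,
because a hall of a new kind may come at any time.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Losses & Feedback & Regret & Horizon-free \\
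\midrule
Flaxman et al.\ \cite{FKM} & convex & value & $\poly(d)\,T^{3/4}$ & no \\
Bubeck et al.\ \cite{BLE} & convex & value & $\tilde O(d^{9.5}\sqrt T)$ & no \\
Fokkema et al.\ \cite{FHLM} & convex & value & $\tilde O(d^{3.5}\sqrt T)$ & no \\
Lattimore \cite{Lat20} & convex & value & $\tilde O(d^{2.5}\sqrt T)$ & no \\
Ito et al.\ \cite{Ito}, Lee et al.\ \cite{Lee} & linear & value & $\tilde O(\poly(d)(1+\sqrt L))$ & no \\
Cai et al.\ \cite{Cai} (for $L=0$) & convex & subgradient & $O(d)$ & \textbf{yes} \\
Sakaue \cite{Sakaue} & convex & subgradient & $O(\sqrt d+d^{1/4}\sqrt L)$ & \textbf{yes} \\
\midrule
\textbf{This paper} & convex & value & $(d^{2}\sqrt L+d^{4})\,\mathrm{polylog}(d,L)$ & \textbf{yes} \\
\addlinespace
Lower bound (Theorem~\ref{thm:lower}) & convex & value & $\Omega(\sqrt{L\log L})$ & --- \\
\bottomrule
\end{tabular}
\caption{Regret against a comparator of cumulative loss $L$, for $G=O(1)$. The notation $\tilde O$
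hides powers of $\log(dT)$.}
\label{tab:bco}
\end{table}

\paragraph{History.} The problem goes back to Kleinberg \cite{Kleinberg} and to Flaxman, Kalai and
McMahan \cite{FKM}. Regret $\tilde O(\sqrt T)$ was obtained for $d=1$ by Bubeck, Dekel, Koren and
Peres \cite{BDKP}, and in general by Bubeck and Eldan \cite{BE}. Bubeck, Lee and Eldan \cite{BLE}
introduced the kernel method and a polynomial-time version of it. Fokkema, van der Hoeven, Lattimore
and Mayo \cite{FHLM} reached $\tilde O(d^{3.5}\sqrt T)$ in polynomial time. Without a constraint on
computation, the best adversarial bound we know of is Lattimore's $\tilde O(d^{2.5}\sqrt T)$
\cite{Lat20}.

Small-loss bounds under bandit feedback are known for finitely many arms \cite{Green}, for
contextual bandits \cite{MYGA}, and, with factors of $\log T$, for linear losses \cite{Ito,Lee}. For
smooth convex losses, problem-dependent bounds are available when each loss may be evaluated twice
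\cite{YYZ}.

Horizon-free bounds for nonsmooth convex losses are recent. Cai et al.\ \cite{Cai} gave a
variable-metric algorithm for online inverse optimization which, fed with subgradients, has total
loss $O(d)$ when $L=0$. Sakaue \cite{Sakaue} obtained the optimal bound for every $L$. Both methods
stretch a metric along the observed subgradient, so both need to see it. To our knowledge it was
open whether one function value per round allows a small-loss bound for general convex losses, and
whether it allows a horizon-free bound even for $L=0$.

\paragraph{Reduction to optimistic estimates.} Suppose that the learner keeps a distribution $p$
over candidate comparators and updates it by exponential weights. As observed in \cite{BLE}, an
unbiased estimate of $f$ is not needed. It is enough to have a random point $X$ and a random
function $\nu$ of moderate variance such that
\begin{equation}\label{eq:kernel}
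  \E_{x\sim p}\,\nu(x)=1
  \qquad\text{and}\qquad
  \E\bigl[f(X)\,\nu(x)\bigr]\le f(x)\quad\text{for all convex $f$ and all $x$.}
\end{equation}
The estimate $f(X)\nu(\cdot)$ then charges $p$ exactly what the learner paid, and in expectation it
charges no comparator more than its true loss. The horizon enters this scheme in two places. The
potential of exponential weights is a log-volume, which grows as $p$ concentrates. Also, $\nu(x)$
has small variance only when $x$ is not an outlier of $p$, and the usual argument for removing
outliers uses a second log-volume. We replace both.

\subsection{Our Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm which, given only $K$ and $G$,
satisfies
\[
  \Reg_T(x)\;\le\;C\Bigl(d^{2}\sqrt{L}\,\log^{2}(2dG+L)+d^{4}\log^{4}(2dG)\Bigr),
  \qquad L=L_T(x),
\]
for every $T$, every $x\in K$ and every adversary.
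\end{theorem}

The algorithm knows neither $T$ nor $L$, and the losses need not be smooth. Some power of $\log L$
is necessary even for $d=1$ (Theorem~\ref{thm:lower}). Since $L\le T$, we also get a worst-case
bound of $\tilde O(d^{2}\sqrt T)$, which needs no Lipschitz assumption
(Corollary~\ref{cor:bounded}) and improves on \cite{Lat20} by a factor $\sqrt d$, up to logarithms.
Section~\ref{sec:app} derives a $1/T$ rate for zeroth-order stochastic optimization under
interpolation. The result has two limitations. The running time is exponential, and we do not claim
that the powers of $d$ are optimal.

\paragraph{The algorithm.} Our starting point is the way Cai et al.\ \cite{Cai} remove $\log T$.
They maintain a metric $H$, and they divide each rank-one update by the square root of its own size,
so that small updates count for more. They then measure progress by the trace power
$\tr(H^{-1/2})$, which stays bounded however large $H$ becomes.

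We see no gradient to normalize, so we normalize the loss. The observed value is cut into dyadic
\emph{bands}. The band at height $2^{-j}$ receives a learning rate proportional to $2^{j/2}$, that
is, it is divided by the square root of its own size. Each band is allowed to update $p$ only down
to a matching spatial resolution. This restriction is harmless because a Lipschitz loss of size
$2^{-j}$ hardly changes over distances much smaller than $2^{-j}$.

\paragraph{Analysis idea.} For a covariance matrix $\Sigma=H^{-1}$ and $0<\beta<1$,
\begin{equation}\label{eq:mixture}
  \tr(\Sigma^{\beta})\;=\;\frac{\beta\sin\pi\beta}{\pi}\int_0^\infty
  \log\det\bigl(I+\Sigma/u\bigr)\,u^{\beta-1}\,du .
\end{equation}
So a trace power is a mixture of log-volumes over all resolutions, each weighted by a power of the
resolution. In this form it makes sense for an arbitrary distribution. Our potential is
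\begin{equation}\label{eq:potential}
  \Phi(p,x)\;=\;\sum_{j\ge0}w_j\log\frac1{p(Q_j(x))},\qquad w_j\propto2^{-j/2},
\end{equation}
where $Q_j(x)$ is the cell containing $x$ at the $j$-th resolution. Its initial value is finite,
although there are infinitely many resolutions.

The trace power is used a second time, as a penalty that decides which points of $p$ are outliers.
It is bounded, so at least half of the mass survives however thin $p$ is. It is also H\"older
continuous, so the decision is nearly constant on small cells, and the coarse bands can afford to
ignore the fine structure of $p$. The function $\log\det$ has neither property. On the surviving
mass we solve \eqref{eq:kernel} exactly with a quadratic polynomial $\nu$.

\paragraph{Related ideas elsewhere.} Outlier removal by a determinant argument is due to Blum,
Frieze, Kannan and Vempala \cite{BFKV} and to Dunagan and Vempala \cite{DV}. Our estimator combines
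the divergence theorem, as in \cite{FKM}, with the optimistic surrogates of \cite{BLE,LG}. Weights
at many scales appear in algorithmic chaining \cite{CGGG}, in contextual search \cite{LPS}, and in
Dewasurendra's horizon-free rule for inverse optimization, described in \cite{Cai}. Cosson et al.\
\cite{Cosson} use the trace of the square root of a posterior covariance for contextual search.
Discarding options of small probability to obtain a small-loss bound goes back to \cite{Green}.

\section{Regret of the Banded Weights Algorithm}\label{sec:alg}

The algorithm runs in phases indexed by integers $s\ge7$. Fix $s$, put $\gamma=2^{-s}$, and let
$\ell$ be the least positive integer with
\begin{equation}\label{eq:ell}
  2^{11}d^{3}G\,\ell\,2^{-\ell}\;\le\;\gamma^{2}.
\end{equation}
Then $\ell=\Theta(s+\log(2dG))$ and $\ell\ge\max(s,8)$. For $j\ge0$ set
\[
  \beta=\frac1\ell,\qquad \theta_j=2^{-\ell-2j},\qquad \delta_j=2^{-\ell(\ell+j)},\qquad
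  V=2560\,d^{3}\ell,\qquad w_j=\frac{V}{\gamma}\,2^{-j/2}.
\]
The \emph{bands} are the functions $g_j(y)=\min(y,2^{-j})-\min(y,2^{-j-1})$. They satisfy
$0\le g_j\le2^{-j}$ and $\sum_jg_j(y)=y$ on $[0,1]$.

Translate $K$ into $[0,1]^d$ and partition the cube into nested dyadic cubes of side
$2^{-\ell(\ell+j+1)}$. Their nonempty intersections with $K$ are the \emph{level-$j$ cells}, and
$Q_j(x)$ is the one containing $x$. A level-$j$ cell has diameter at most $\delta_j$, and
$G\delta_j\le2^{-j-1}$ by \eqref{eq:ell}. Most of the work goes into the following statement.

\begin{proposition}[Banded estimates]\label{prop:est}
Let $p$ be a distribution on a finite set $N\subseteq K$. One can draw jointly a point $X\in K$ and
functions $e_j:N\to\R$, with $e_j$ constant on level-$j$ cells, so that for every loss $f$ the
estimates $\hat f_j=g_j(f(X))\,e_j$ have two properties.
\begin{enumerate}
\itemsep0pt
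\item[(a)] With probability one, $|\hat f_j|\le w_j$ for all $j$, and
$\sum_j\bigl(\E_p\hat f_j-\E_p\hat f_j^{\,2}/w_j\bigr)\ge(1-7s\gamma)f(X)$.
\item[(b)] For every $x\in N$, $\ \E\sum_j\hat f_j(x)\le f(x)+\gamma\,\E f(X)$.
\end{enumerate}
\end{proposition}

For distributions $q,p$ on $N$, let $\KL_j(q\|p)$ be the relative entropy between the masses they
give to the level-$j$ cells.

\begin{quote}
\textbf{Algorithm BW$(s)$.} Maintain a mass $p(Q)$ for every cell. Initially, split mass $1$ equally
among the level-$0$ cells, and split the mass of each cell equally among its children. At round $t$,
let $N$ contain one point from each level-$t$ cell, and view $p$ as a distribution on $N$. Draw $X$
and $(e_j)$ from Proposition~\ref{prop:est}, play $x_t=X$, and form the estimates $\hat f_j$. Replace
the level-$t$ masses by
\begin{equation}\label{eq:update}
  p'=\argmin_{q}\ \sum_{j\ge0}\Bigl(\E_q\hat f_j+w_j\KL_j(q\|p)\Bigr),
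\end{equation}
where $q$ ranges over distributions on $N$. Keep the proportions inside each level-$t$ cell.
\end{quote}

Sections~\ref{sec:trim}--\ref{sec:layers} prove Proposition~\ref{prop:est}.
Section~\ref{sec:bound} analyzes the update and schedules the phases.

\subsection{Trimming by a trace power}\label{sec:trim}

For a finitely supported measure $\tau$ with barycenter $\bar x$, let
$C(\tau)=\int(x-\bar x)(x-\bar x)^{\top}d\tau$, and let $C(0)=0$. Put
\[
  \Psi(\tau)=\frac{1}{8d}\tr\bigl(C(\tau)^{\beta}\bigr).
\]
We use Klein's inequality (see \cite{Cai}): for $A\succ0$, $B\succeq0$ and $0<\beta<1$,
\[
  \tr B^{\beta}\le\tr A^{\beta}+\beta\tr\bigl(A^{\beta-1}(B-A)\bigr).
\]
Negative powers of a singular matrix are taken on its range.

\begin{lemma}[Trimming]\label{lem:trim}
Let $\omega:\supp p\to[0,1]$ minimize the continuous function
$J(\omega)=\frac12\E_p(1-\omega)^{2}+\Psi(\omega p)$, and extend it by zero to $N$. Put
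$m=\E_p\omega$, and let $\omega_j(x)$ be the maximum of $\omega$ on $N\cap Q_j(x)$. Then $m\ge\frac12$,
and the distribution $\pi=\omega p/m$, with mean $\mu$ and covariance $\Sigma$, satisfies
\begin{align}
  (x-\mu)^{\top}\Sigma^{\beta-1}(x-\mu)&\le8d/\beta\quad\text{for all }x\in\supp\pi,\label{eq:round}\\
  \E_p(\omega_j-\omega)&\le m\,\delta_j^{\beta}=m\,2^{-\ell-j}\quad\text{for all }j.\label{eq:coarse}
\end{align}
\end{lemma}

\begin{proof}
The eigenvalues of $C(p)$ are at most $1$, so $J(\omega)\le J(1)\le\frac18$. Hence
$\E_p(1-\omega)^{2}\le\frac14$ and $m\ge\frac12$.

Write $C=C(\omega p)=m\Sigma$ and $\lambda(x)=\frac{\beta}{8d}(x-\mu)^{\top}C^{\beta-1}(x-\mu)$. Let
$\tau$ be any measure on $\supp\pi$. Then $C(\tau)\preceq\int(x-\mu)(x-\mu)^{\top}d\tau$. The trace
power is monotone, so Klein's inequality on the range of $C$ gives
\begin{equation}\label{eq:tangent}
  \Psi(\tau)\le\Psi(\omega p)+\int\lambda\,d(\tau-\omega p).
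\end{equation}
Take $x\in\supp\pi$ and lower $\omega(x)$ by a small $\eta>0$. By \eqref{eq:tangent}, $J$ changes by
at most $\eta\,p(x)\bigl(1-\omega(x)+\eta/2-\lambda(x)\bigr)$. Minimality forces
$\lambda(x)\le1-\omega(x)$. Since $C^{\beta-1}\succeq\Sigma^{\beta-1}$, this proves \eqref{eq:round}.

For \eqref{eq:coarse} we compare $\omega$ with $\omega_j$. Obtain $\tau$ from $\omega_jp$ by moving
the extra mass $(\omega_j-\omega)p$ of each level-$j$ cell to a maximizer of $\omega$ in that cell.
If the extra mass is nonzero, this maximizer lies in $\supp\pi$, and $\lambda\le1-\omega_j$ there. By
\eqref{eq:tangent},
\[
  \Psi(\tau)\le\Psi(\omega p)+\E_p\bigl[(\omega_j-\omega)(1-\omega_j)\bigr].
\]
We moved mass at most $1$ by distance at most $\delta_j$. So for every unit vector $u$, the
quantities $(u^{\top}C(\tau)u)^{1/2}$ and $(u^{\top}C(\omega_jp)u)^{1/2}$ differ by at most
$\delta_j$. By the Courant--Fischer theorem, so do the square roots of corresponding eigenvalues. As
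$2\beta\le1$, we get $\Psi(\omega_jp)\le\Psi(\tau)+\delta_j^{2\beta}/8$. Finally,
\[
  \tfrac12(1-\omega)^{2}=\tfrac12(1-\omega_j)^{2}+(\omega_j-\omega)(1-\omega_j)+\tfrac12(\omega_j-\omega)^{2}.
\]
Together these give $0\le J(\omega_j)-J(\omega)\le\delta_j^{2\beta}/8-\frac12\E_p(\omega_j-\omega)^{2}$.
Thus $\E_p(\omega_j-\omega)\le\delta_j^{\beta}/2\le m\delta_j^{\beta}$.
\end{proof}

\subsection{The quadratic kernel}\label{sec:kernel}

We now solve \eqref{eq:kernel} for $\pi$. Let $n$ be the rank of $\Sigma$. If $n=0$, take $X=\mu$
and let all the kernels below equal $1$; both lemmas of this subsection are then trivial. Otherwise,
let $\sigma_i^{2}\in(0,1]$ and $u_i$, for $i\le n$, be the nonzero eigenvalues of $\Sigma$ and their
orthonormal eigenvectors. Put $b=\sqrt{8d\ell}$ and $c=1+\frac1{2n}\le\frac32$. For $x\in\supp\pi$,
with $y_i=\ip{u_i}{x-\mu}$, define
\[
  \phi_i=\frac{\sigma_i^{\beta-1}y_i}{b},\qquad
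  a_i=\frac{\sigma_i^{1+\beta}}{cb},\qquad
  v_i=\frac{y_i}{a_i}=cb^{2}\sigma_i^{-2\beta}\phi_i,\qquad
  U=v\phi^{\top}-cI .
\]
By \eqref{eq:round}, $\|\phi\|\le1$. Each of $\phi$, $v$ and $U$ has mean zero under $\pi$.

Draw $z\in\R^n$ uniformly from the unit ball with probability $\frac12$, and uniformly from the unit
sphere otherwise. We write $\E_B$ and $\E_S$ for the two conditional expectations. Let
\[
  X=X(z)=\mu+\sum_ia_iz_iu_i,\qquad
  \nu(z,x)=\begin{cases}
    1+2(n+2)\ip{z}{\phi}-2\tr U,&\|z\|<1,\\
    1+2n\bigl(\ip{z}{v-\phi}+z^{\top}Uz\bigr),&\|z\|=1.
  \end{cases}
\]

\begin{lemma}[Optimism]\label{lem:kernel}
The point $X$ lies in $K$. For every Lipschitz convex $F:K\to\R$ and every $x\in\supp\pi$,
$\ \E\bigl[F(X)\,\nu(z,x)\bigr]\le F(x)$.
\end{lemma}

\begin{proof}
We have $X(z)=\E_{x\sim\pi}\bigl[(1+\ip z\phi/c)\,x\bigr]$, which is a convex combination of points
of $K$.

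Put $h(z)=F(X(z))$, so that $h(v)=F(x)$. By convexity, $h(v)\ge h(z)+\ip{\nabla h(z)}{v-z}$ for
almost every $z$ in the ball. Multiply by $r(z)=1+\ip z\phi$, which is nonnegative and has
$\E_Br=1$, and integrate. The divergence theorem reads $\E_B\operatorname{div}W=n\,\E_S\ip Wz$ for a
Lipschitz vector field $W$. Applied to $W=hr\,(v-z)$, it gives
\[
  h(v)\;\ge\;\E_B\Bigl[h\,\bigl(n+1+(n+2)\ip z\phi-\ip\phi v\bigr)\Bigr]
  +n\,\E_S\Bigl[h\,(1+\ip z\phi)(\ip zv-1)\Bigr].
\]
Since $cn=n+\frac12$, the right side equals $\frac12\E_B[h\nu]+\frac12\E_S[h\nu]$.
\end{proof}

The kernel $\nu$ is large in the directions where $\pi$ is thin, so each band will ignore the
directions that are too thin for it. Call an index $i$ \emph{wide at level $j$} if
$\sigma_i\ge\theta_j$, and \emph{narrow} otherwise. Define $\nu_j$ by the formula for $\nu$, after
setting to zero the narrow entries of $\phi$ and $v$ and the narrow rows and columns of $U$. Put
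\[
  A_j=b^{2}\theta_j^{-2\beta},\qquad\text{so that}\qquad 32d\ell\le A_j\le32d\ell\,2^{j/2}.
\]

\begin{lemma}[Coarse kernels]\label{lem:coarse}
For all $z$ and $j$, all $x,x'\in\supp\pi$ and every loss $f$:
\begin{enumerate}
\itemsep0pt
\item[(i)] $\E_\pi\nu_j(z,\cdot)=1$, $\ \E_\pi\nu_j(z,\cdot)^{2}\le37d^{2}A_j$, and $|\nu_j(z,x)|\le7dA_j$;
\item[(ii)] $|\nu_j(z,x)-\nu_j(z,x')|\le\gamma^{2}$ if $x$ and $x'$ share a level-$j$ cell;
\item[(iii)] $\sum_j\bigl|\E\bigl[g_j(f(X))\,(\nu-\nu_j)(z,x)\bigr]\bigr|\le\gamma^{2}\,\E f(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\phi$ and $\tilde v$ be the wide parts of $\phi$ and $v$. Then $\|\tilde\phi\|\le1$ and
$\|\tilde v\|\le cA_j$.

(i) The mean is $1$ because $\phi$, $v$ and $U$ are centered. On the sphere,
$|\nu_j|\le1+2n(2cA_j+1+c)$. Inside the ball, $|\nu_j|\le1+2(n+2)+2cA_j$. Both are at most $7dA_j$.

On the sphere, $\nu_j-1$ is the centered version of $2n(1+\ip z{\tilde\phi})(\ip z{\tilde v}-1)$. The
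entries of $\tilde v$ are uncorrelated with variance at most $c^{2}A_j$, so the variance of $\nu_j$
is at most $16n^{2}(c^{2}A_j+1)$. Inside the ball, $\nu_j-1$ is the centered version of
$2(n+2)\ip z{\tilde\phi}-2\ip{\tilde\phi}{\tilde v}$. Here $\ip{\tilde\phi}{\tilde v}$ lies in
$[0,cA_j]$ and has mean at most $cn$, so the variance is at most $8(n+2)^{2}+8c^{2}nA_j$. In both
cases the second moment is at most $37d^{2}A_j$.

(ii) Between $x$ and $x'$, the vector $\tilde\phi$ changes by at most
$\delta_j/\theta_j\le2^{-\ell-j}$, and $\tilde v$ changes by at most $cA_j$ times that. Hence $\nu_j$
changes by at most $10dA_j2^{-\ell-j}$, which is at most $\gamma^{2}$ by \eqref{eq:ell}.

(iii) Put $g(z)=g_j(f(X(z)))$. The divergence theorem gives
\begin{gather*}
  \E_B[gz_i]=\tfrac12\E_B\bigl[(1-\|z\|^{2})\partial_ig\bigr],\qquad
  n\,\E_S[gz_i]=\E_B[\partial_ig],\\
  n\,\E_S[gz_iz_k]-\mathbf 1\{i=k\}\,\E_Bg=\E_B[z_k\partial_ig]=\E_B[z_i\partial_kg].
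\end{gather*}
Therefore
\[
  \E[g\nu]=\E g+\sum_i\E_B\Bigl[\Bigl(\tfrac{n+2}2(1-\|z\|^{2})\phi_i+v_i-\phi_i\Bigr)\partial_ig\Bigr]
  +\sum_{i,k}U_{ik}\,\E_B[z_k\partial_ig].
\]
The difference $\E[g(\nu-\nu_j)]$ consists of the terms with a narrow index, of which there are at
most $2d^{2}$. Let $P$ be the probability that $f(X)>2^{-j-1}$ when $z$ is uniform in the ball. Then
$\E_B|\partial_ig|\le Ga_iP$.

For narrow $i$ we have $a_i\le\theta_j$ and $a_i|v_i|=|y_i|\le b\theta_j^{1-\beta}\le A_j\theta_j$.
So every term with $i$ narrow is at most $2A_j\theta_jGP$ in absolute value. If $i$ is wide and $k$
is narrow, we use the form $\E_B[z_i\partial_kg]$ and the bound $|U_{ik}|\le cA_j$, and obtain the
same estimate. By Markov's inequality, $P\le2^{j+2}\,\E f(X)$. The $j$-th summand in (iii) is thus
at most
\[
  4d^{2}A_j\theta_jG\,2^{j+2}\,\E f(X)\;\le\;2^{9}d^{3}G\ell\,2^{-\ell}\,2^{-j/2}\,\E f(X).
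\]
Now use $\sum_j2^{-j/2}<4$ and \eqref{eq:ell}.
\end{proof}

\subsection{Layers}\label{sec:layers}

The kernels are so far defined only on $\supp\pi$. We first extend them to all of $N$.

\begin{lemma}[One layer]\label{lem:layer}
Let $\bar m=\E_p\omega_0\ge\frac12$. There are functions $\kappa_j(z,\cdot):N\to\R$, constant on
level-$j$ cells, such that for every $z$,
\[
  \E_p\kappa_j\ge(1-3\gamma^{2})\bar m,\qquad \E_p\kappa_j^{2}\le V2^{j/2}\bar m,\qquad
  |\kappa_j|\le V2^{j/2}.
\]
Moreover, for every loss $f$ and every $x\in N$,
\[
  \E\sum_jg_j(f(X))\,\kappa_j(z,x)\;\le\;\omega_0(x)f(x)+2\gamma^{2}\,\E f(X).
\]
\end{lemma}

\begin{proof}
Fix a maximizer of $\omega$ in each cell that meets $N$, and let $[x]_j$ be the one in $Q_j(x)$. Set
$\kappa_j(z,x)=\omega_j(x)\,\nu_j(z,[x]_j)$, read as $0$ when $\omega_j(x)=0$.

Split $\omega_j=\omega+(\omega_j-\omega)$. By Lemma~\ref{lem:coarse}(i) and (ii), the first part
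contributes at least $m(1-\gamma^{2})$ to $\E_p\kappa_j$. By \eqref{eq:coarse}, the second part
contributes at most $m2^{-\ell-j}\cdot7dA_j\le m\gamma^{2}$ in absolute value. Since
$m\le\bar m\le(1+\gamma^{2})m$, the first bound follows. Using $\omega_j^{2}\le\omega_j$, the same
split gives
\[
  \E_p\kappa_j^{2}\le m(74d^{2}A_j+2)+7dA_jm\gamma^{2}\le80d^{2}A_jm\le V2^{j/2}\bar m .
\]
Also $|\kappa_j|\le7dA_j\le V2^{j/2}$.

For the last claim we may assume $\omega_0(x)>0$. Let $\Gamma(y)=\sum_j\omega_j(x)g_j(y)$. Its slope
on the $j$-th band is $\omega_j(x)$, which is nonincreasing in $j$. So $\Gamma$ is convex and
nondecreasing on $[0,1]$, and $\Gamma\circ f$ is convex and Lipschitz.

If $\omega(x)>0$, put $x^{\circ}=x$. Otherwise, since $N$ is finite, there is a last level $j^*$ with
$\omega_{j^*}(x)>0$, and we put $x^{\circ}=[x]_{j^*}$. In both cases $x^{\circ}\in\supp\pi$, and
$x^{\circ}\in Q_j(x)$ whenever $\omega_j(x)>0$. Lemma~\ref{lem:coarse}(ii) and (iii), followed by
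Lemma~\ref{lem:kernel}, give
\[
  \E\sum_jg_j(f(X))\,\kappa_j(z,x)
  \le\E\bigl[\Gamma(f(X))\,\nu(z,x^{\circ})\bigr]+2\gamma^{2}\,\E f(X)
  \le\Gamma(f(x^{\circ}))+2\gamma^{2}\,\E f(X).
\]
If $x^{\circ}=x$, then $\Gamma(f(x))\le\omega_0(x)f(x)$. Otherwise
$\Gamma(y)\le\omega_0(x)(y-2^{-j^*-1})_+$, while
$f(x^{\circ})\le f(x)+G\delta_{j^*}\le f(x)+2^{-j^*-1}$. So again
$\Gamma(f(x^{\circ}))\le\omega_0(x)f(x)$.
\end{proof}

One layer accounts for at least half of the mass. We repeat the construction on what is left.

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Start with $\alpha_1\equiv1$. For $k=1,\dots,s$, as long as $\E_p\alpha_k>0$, apply
Lemma~\ref{lem:layer} to the distribution $\alpha_kp/\E_p\alpha_k$. Call the resulting objects
$\omega_0^{k}$, $X^{k}$ and $\kappa_j^{k}$, and put
\[
  \alpha_{k+1}=\alpha_k(1-\omega_0^{k}),\qquad m_k=\E_p[\alpha_k\omega_0^{k}].
\]
Each $\alpha_k$ is constant on level-$0$ cells, and $\sum_k\alpha_k\omega_0^{k}\le1$ pointwise. The
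remaining mass $\E_p\alpha_k$ at least halves at each step, so $\sum_km_k\ge1-\gamma$.

Let $q_k=(m_k-3\gamma)/Z$ if $m_k\ge6\gamma$, and $q_k=0$ otherwise, where $Z$ makes the $q_k$ sum to
$1$. Then
\[
  1\ge Z\ge1-\gamma-6s\gamma\ge1-7s\gamma>0,
\]
and $q_k\ge m_k/2\ge3\gamma$ whenever $q_k>0$. Draw $k$ with probability $q_k$, then draw $z$ for
that layer, and set $X=X^{k}$ and $e_j=\alpha_k\kappa_j^{k}(z,\cdot)/q_k$.

(a) Write $Y_j=g_j(f(X))\le2^{-j}$. By Lemma~\ref{lem:layer},
$|\hat f_j|\le V2^{-j/2}/q_k\le w_j$, and
\[
  \E_p\hat f_j\ge(1-3\gamma^{2})\frac{m_k}{q_k}\,Y_j,\qquad
  \frac{\E_p\hat f_j^{\,2}}{w_j}\le\frac{\gamma m_k}{q_k^{2}}\,Y_j\le\frac{2\gamma}{q_k}\,Y_j .
\]
The difference is at least $Y_j(m_k-3\gamma)/q_k=ZY_j$. Sum over $j$.

(b) By the last claim of Lemma~\ref{lem:layer},
\[
  \E\sum_j\hat f_j(x)\le\sum_{k:\,q_k>0}\alpha_k(x)\Bigl(\omega_0^{k}(x)f(x)+2\gamma^{2}\,\E f(X^{k})\Bigr)
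  \le f(x)+\gamma\sum_kq_k\,\E f(X^{k}).
\]
The last sum is $\E f(X)$.
\end{proof}

\subsection{The regret bound}\label{sec:bound}

We now return to the potential \eqref{eq:potential}. It is nonnegative. The initial masses satisfy
$p(Q_j(x))\ge2^{-d\ell(\ell+j+1)}$, so its initial value is at most
\begin{equation}\label{eq:budget}
  \frac V\gamma\,d\ell\sum_{j\ge0}2^{-j/2}(\ell+j+1)\;=\;O\bigl(d^{4}\ell^{3}/\gamma\bigr)
\end{equation}
for every $x\in K$.

\begin{lemma}[Potential drop]\label{lem:drop}
Let $x\in K$, and let $x^{(t)}$ be the point of $N$ in $Q_t(x)$. In round $t$ of BW$(s)$,
\[
  \Phi(p',x)\;\le\;\Phi(p,x)+\sum_j\hat f_j(x^{(t)})-(1-7s\gamma)f_t(x_t).
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the minimum value in \eqref{eq:update}. For $j\ge t$, $\KL_j$ is the ordinary
relative entropy on $N$, so the minimizer has full support. The first-order condition says that
\[
  \sum_j\hat f_j(x^{(t)})+\sum_jw_j\log\frac{p'(Q_j(x))}{p(Q_j(x))}
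\]
does not depend on $x$. Here we used that the ratio is the same for all $j\ge t$. Averaging over $p'$
shows that the common value is $\Delta$. Hence
$\Phi(p',x)-\Phi(p,x)=\sum_j\hat f_j(x^{(t)})-\Delta$.

To bound $\Delta$, minimize each summand of \eqref{eq:update} separately, and use
$e^{-y}\le1-y+y^{2}$ for $|y|\le1$:
\[
  \Delta\;\ge\;-\sum_jw_j\log\E_p\,e^{-\hat f_j/w_j}
  \;\ge\;\sum_j\Bigl(\E_p\hat f_j-\E_p\hat f_j^{\,2}/w_j\Bigr).
\]
Proposition~\ref{prop:est}(a) completes the proof.
\end{proof}

A small $\gamma$ wastes a smaller fraction of the loss, but it raises the budget \eqref{eq:budget}.
The learner sees its own loss, so it can balance the two as it goes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell_s$ for the value of $\ell$ in phase $s$. For $s=7,8,\dots$, run a fresh copy of BW$(s)$
until the loss paid during the phase reaches $d^{4}\ell_s^{2}4^{s}$. The round counter $t$ is not
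reset. Fix $T$ and $x$. Let $M_s$ be the loss paid in phase $s$ up to time $T$, let $M=\sum_sM_s$,
and let $s^*$ be the last phase started.

Telescoping Lemma~\ref{lem:drop} over phase $s$, and using \eqref{eq:budget}, gives
\[
  (1-8s2^{-s})M_s\;\le\;\sum_{t\text{ in phase }s}\Bigl(\sum_j\hat f_j(x^{(t)})-2^{-s}f_t(x_t)\Bigr)
  +O\bigl(d^{4}\ell_s^{3}2^{s}\bigr).
\]
The phase of round $t$ is determined by the history. By Proposition~\ref{prop:est}(b), the $t$-th
summand therefore has conditional expectation at most $f_t(x^{(t)})\le f_t(x)+2^{-t-1}$. Since
$M_s\le d^{4}\ell_s^{2}4^{s}+1$ and $s\le\ell_s$, we also have $8s2^{-s}M_s=O(d^{4}\ell_s^{3}2^{s})$.
Summing over the phases,
\[
  \E M\;\le\;L+O\bigl(\E[d^{4}\ell_{s^*}^{3}2^{s^*}]\bigr).
\]

Put $a=e^{3}dG$. If $s^*=7$, the quantity in brackets is $O(d^{4}\log^{3}a)$. Otherwise phase $s^*-1$
was completed, so $M\ge d^{4}\ell_{s^*-1}^{2}4^{s^*-1}$. Then $\ell_{s^*}=O(\log(a+M))$, and the
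quantity is $O(d^{2}\sqrt M\log^{2}(a+M))$. The function $\log^{4}$ is concave on $[e^{3},\infty)$.
The Cauchy--Schwarz and Jensen inequalities now give
\begin{equation}\label{eq:self}
  \E M\;\le\;L+O\Bigl(d^{4}\log^{3}a+d^{2}\sqrt{\E M}\,\log^{2}(a+\E M)\Bigr).
\end{equation}
Let $C'$ be a large absolute constant. If $\E M\le C'd^{4}\log^{4}a$, the theorem holds. If not, the
error term in \eqref{eq:self} is at most $\frac12\E M$, so $\E M\le2L$. Substituting this into the
error term proves the theorem.
\end{proof}

\begin{remark}[Role of self-normalization]\label{rem:norm}
With one learning rate for all bands, every band would be charged at full weight for the finest
resolution in use, and the budget would grow with that resolution. The decaying weights $w_j$ make
the series \eqref{eq:budget} converge. We can afford them because band $j$ has height $2^{-j}$,
while the trace power lets the variance of its kernel grow only as $2^{j/2}$.
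\end{remark}

\section{Further Properties}\label{sec:further}

Section~\ref{sec:lower} shows that the dependence on $L$ is nearly optimal.
Section~\ref{sec:bounded} removes the Lipschitz assumption, at the price of logarithms of $T$.

\subsection{Lower bound}\label{sec:lower}

With subgradients, the regret is $O(1+\sqrt L)$ in any fixed dimension \cite{Sakaue}. With function
values it is not.

\begin{theorem}\label{thm:lower}
Let $K=[0,1]$ and $G=1$. For every $L\ge16$ there is a horizon $T$ such that, for every algorithm,
some fixed sequence of losses and some $x\in K$ satisfy $L_T(x)\le L$ and
$\Reg_T(x)=\Omega(\sqrt{L\log L})$.
\end{theorem}

\begin{proof}
Let $J$ be the largest integer with $J16^{J}\le L$. There are $J$ epochs of $16^{J}$ rounds each. Put
$\eta=c_04^{-J}$ for a small constant $c_0\le\frac12$. Let $I_0=[0,1]$, and let $I_j$ be the first or
the last quarter of $I_{j-1}$, according to a fair coin. In epoch $j$ the losses are
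\[
  f_t(x)=\xi_t+\eta\,4^{j}\dist(x,I_j),
\]
where the $\xi_t$ are independent with density $4\sin^{2}(2\pi y)$ on $[0,\frac12]$. These are valid
losses. A point of $I_J$ pays $\sum_t\xi_t\le L$ in total.

Condition on everything before epoch $j$. The two candidates for $\eta4^{j}\dist(\cdot,I_j)$ differ
by at most $3\eta$ at every point, and their sum is at least $2\eta$ at every point. The square root
of the noise density is Lipschitz on $\R$, so one observation contributes $O(\eta^{2})$ to the
squared Hellinger distance between the two laws of the transcript. The whole epoch contributes
$O(c_0^{2})$, so for small $c_0$ these laws are within total variation distance $\frac12$. In each
round of the epoch the learner therefore pays at least $\eta/2$ more than $\xi_t$ in expectation.
The total is $J16^{J}\eta/2=\Omega(\sqrt{L\log L})$, and some realization of the coins and the noise
is at least as bad as the average.
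\end{proof}

In this instance all the losses share a minimizer. So under bandit feedback $L$ cannot be replaced
by the comparator's excess over the per-round minima, as it is in \cite{Sakaue}.

\subsection{Losses that are only bounded}\label{sec:bounded}

The Lipschitz constant appears in Theorem~\ref{thm:main} only under logarithms, and every bounded
convex function is Lipschitz away from the boundary.

\begin{corollary}\label{cor:bounded}
Let $K$ be any convex body, let the $f_t:K\to[0,1]$ be arbitrary convex functions, and let $T\ge2$ be
known. There is an algorithm that satisfies, for every $x\in K$,
\[
  \Reg_T(x)=O\Bigl(d^{2}\sqrt{L_T(x)}\,\log^{2}(dT)+d^{4}\log^{4}(dT)\Bigr).
\]
In particular, the minimax regret is $O(d^{2}\sqrt T\log^{2}(dT))$.
\end{corollary}

\begin{proof}
By John's theorem we may assume that $K$ lies between the balls of radii $\frac1{2d}$ and $\frac12$
about the origin. Every point of $K'=(1-\frac1T)K$ is the center of a ball of radius $\frac1{2dT}$
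inside $K$, so each $f_t$ is $2dT$-Lipschitz on $K'$. By convexity,
$f_t((1-\frac1T)x)\le f_t(x)+\frac1T$. Apply Theorem~\ref{thm:main} on $K'$. For the last claim, use
$L_T(x)\le T$ and $\Reg_T(x)\le T$.
\end{proof}

\section{Application to Zeroth-Order Stochastic Optimization}\label{sec:app}

Let $F(x)=\E_\xi f(x;\xi)$, where each $f(\cdot\,;\xi)$ is a loss, and let $F^*=\min_KF$. Suppose that
each fresh sample $\xi_t$ can be evaluated at only one point. Run the algorithm on
$f_t=f(\cdot\,;\xi_t)$, and put $\bar x_T=\frac1T\sum_{t\le T}x_t$. A minimizer of $F$ has $L_T=TF^*$,
so Theorem~\ref{thm:main} and convexity give
\[
  \E F(\bar x_T)-F^*\;=\;O\Bigl(d^{2}\sqrt{\frac{F^*}{T}}\,\log^{2}(2dG+TF^*)+\frac{d^{4}\log^{4}(2dG)}{T}\Bigr).
\]
Under interpolation, meaning $F^*=0$, the rate is $1/T$ with no logarithm of $T$, no smoothness and
no growth condition. The queries themselves then satisfy
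$\E\sum_{t=1}^{\infty}F(x_t)=O(d^{4}\log^{4}(2dG))$, so $F(x_t)\to0$ almost surely without averaging.

For example, let $f(x;\xi)=|\ip{\xi}{x-x^*}|$ with $x^*\in K$ and $\|\xi\|\le1$. The learner is told
the size of its error, but neither its sign nor the direction $\xi$ in which it was measured. Its
errors still have a finite expected sum, and by Theorem~\ref{thm:main} this remains true when an
adversary chooses the directions.

\end{document}
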